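\documentclass[11pt]{article}
\usepackage{algorithm,algpseudocode,amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Multi-Dimensional Scaling from Noisy Distances:\\ Tractable up to Dimension Three, NP-Hard from Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that all distances among $n$ points in $\R^r$, of diameter $\Delta$, are measured with error at most $\sigma$. We ask how well a configuration in $\R^r$ computed in polynomial time can fit these measurements. With no assumption on the points, we achieve error $O(\sigma)$ for $r=2$, and $O(\sigma\log^3(\Delta/\sigma))$ for $r=3$. For every fixed $r\geq4$, a polynomial amplification of the noise is unavoidable unless $\mathrm{P}=\mathrm{NP}$. For $r\geq5$ we determine the exponent: the best amplification is essentially the square root of $\Delta/\sigma$, or of the condition number. The change between dimensions three and four comes from winding numbers.
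\end{abstract}

\section{Introduction}

The task of multi-dimensional scaling (MDS) is to turn a table of distances into points in $\R^r$. For exact distances, one eigen-decomposition suffices. For distances with sparse outliers, Deng and Wang \cite{DW} prove an entrywise recovery guarantee for accelerated alternating projections. Their guarantee depends on the incoherence and on the condition number $\kappa$ of the points, and they leave the analysis of noise open.

This paper asks whether an entrywise guarantee under noise has to depend on the conditioning, for any efficient algorithm. Suppose that each distance is measured within $\sigma$. Any configuration that fits the measurements within $\sigma$ reproduces every true distance within $2\sigma$, however flat the points are. So there is no statistical obstacle. The difficulty is to find such a configuration in $\R^r$, which is the problem of embedding with minimum additive distortion.

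For $r=1$, H{\aa}stad, Ivansson and Lagergren \cite{HIL} give a $2$-approximation, and show that factors below $7/5$ are NP-hard. B\u{a}doiu \cite{Badoiu} obtains a constant factor for the plane with the $l_1$ norm. For the Euclidean plane, B\u{a}doiu, Demaine, Hajiaghayi and Indyk \cite{BDHI} obtain a constant factor in pseudo-quasipolynomial time. For $r\geq3$, we know only of perturbation bounds, which lose a square root or depend on the thickness of the configuration \cite{ATV,AJP}, and we know of no superconstant hardness result. More is known for other objectives. The $l_1$ and least squares errors are NP-hard to minimize \cite{CD}, and the latter has an additive approximation scheme \cite{ABH}. The number of violated distances has an approximation scheme in every fixed dimension \cite{BDMN,Fan}. Multiplicative distortion is hard to approximate within polynomial factors, by topological arguments of Matou\v{s}ek and Sidiropoulos \cite{MS}; that problem is already hard on the line.

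Our results are as follows.
\begin{itemize}
\item We give polynomial-time algorithms that amplify the noise by a constant factor in $\R^2$, and by a polylogarithmic factor in $\R^3$, for every configuration.
\item For each fixed $r\geq4$, we prove that avoiding a polynomial factor is NP-hard. For $r\geq5$ this holds for the factor $\kappa^{1/2-\epsilon}$, even for incoherent points without outliers. The factor $O(\sqrt\kappa)$ is attainable for incoherent points, even with outliers.
\end{itemize}

\subsection{Problem Formulation and Assumptions}

\noindent\textbf{Notations.} The Euclidean norm is $|\cdot|$, the largest absolute entry of a matrix or vector is $\|\cdot\|_\infty$, and $e_i$ is a standard basis vector. The orthogonal group is $\mathcal{O}(q)$. We identify $\R^2$ with $\C$, keeping the real inner product, and write $a\wedge b=\det(a,b)$. The dimension $r$ is fixed, and implied constants may depend on it.

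The unknown points $x_1,\dots,x_n\in\R^r$ have diameter $\Delta$. The input is a symmetric nonnegative matrix $(\delta_{ij})$ with zero diagonal, together with a noise level $0<\sigma\leq\Delta/2$. For a configuration $Y=(y_1,\dots,y_n)$ in $\R^r$, define
$$
\err(Y)=\max_{i,j}\big||y_i-y_j|-\delta_{ij}\big|.
$$

\paragraph{Assumption 1.} For each $i$, the bound $\big||x_i-x_j|-\delta_{ij}\big|\leq\sigma$ holds for all but at most $\alpha n$ indices $j$. The exceptional pairs are the outliers.

\paragraph{Assumption 2.} The Gram matrix of the centered points is $L^\star=U\Lambda U^T$, where $U\in\R^{n\times r}$ has orthonormal columns, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$, and $\lambda_1\geq\dots\geq\lambda_r>0$. Each row of $U$ has norm at most $\sqrt{\mu r/n}$. We set $\kappa=\lambda_1/\lambda_r$.

\medskip
Assumption 2 is the incoherence assumption of \cite{DW}. Our algorithm for $r\leq3$ does not use it.

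\section{Algorithm and Main Results}

One coordinate of every point, along a diameter, can be read from the data within $O(\sigma)$. Algorithm \ref{alg} estimates the other $r-1$ coordinates separately at every location and scale. It then aligns these estimates, which we call charts, and glues them together.

\begin{algorithm}[!ht]
\caption{MDS via Synchronized Charts, for $r\in\{2,3\}$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} distances $\delta_{ij}$, noise level $\sigma$, and dimension $r$.
\State \textbf{Initialization:} compute the first coordinates, the nodes, and one chart per node (Section \ref{sec:init}).
\State \textbf{Synchronization:} reflect the charts so that adjacent ones agree up to a rotation. If $r=3$, also rotate them, first level by level and then by the angles \eqref{eq:theta} (Section \ref{sec:sync}).
\State \textbf{Gluing:} obtain the remaining coordinates from \eqref{eq:glue} if $r=3$, and from a linear program if $r=2$ (Section \ref{sec:glue}).
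\end{algorithmic}
\end{algorithm}

Fixing one coordinate and finishing with a linear program follows \cite{Badoiu,BDHI}. Synchronizing first the reflections and then the rotations of local patches is an idea of \cite{CLS}, and our partitions of unity are in the style of Whitney \cite{Whitney}. The new ingredient is a notion of agreement between charts that does not involve their conditioning, and that can be enforced at all scales at once.

\begin{theorem}\label{thm:alg}
Suppose that Assumption 1 holds with $\alpha=0$. Algorithm \ref{alg} runs in time polynomial in $n$ and $\log(\Delta/\sigma)$, and returns a configuration $Y$ in $\R^r$ with
$$
\err(Y)\leq C\sigma\quad\text{if } r=2,\qquad\qquad \err(Y)\leq C\sigma\log^3(\Delta/\sigma)\quad\text{if } r=3,
$$
where $C$ is an absolute constant.
\end{theorem}

\noindent\textbf{Remark 1.} For arbitrary integer data, one can halve $\sigma$ until the guarantee fails. This takes polynomially many rounds. Indeed, if no exact fit exists, the half-integer Gram matrix based at the first point has a nonzero minor of order $r+1$, or a negative principal minor of order at most $r$. Either forces $\min_Y\err(Y)\geq(2\|\delta\|_\infty)^{-O(1)}$. In particular, minimum additive distortion in the Euclidean plane has a polynomial-time constant-factor approximation.

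\begin{theorem}\label{thm:hard}
Fix $r\geq4$ and $\epsilon\in(0,1)$. Let
$$
\Gamma=\max\{n^{1/4},(\Delta/\sigma)^{1/3}\}\quad\text{if } r=4,\qquad\qquad
\Gamma=\max\{n,\ \Delta/\sigma,\ \kappa\}^{1/2}\quad\text{if } r\geq5.
$$
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns a configuration $Y$ in $\R^r$ with $\err(Y)\leq\Gamma^{1-\epsilon}\sigma$ whenever Assumption 1 holds with $\alpha=0$. This is true even if the inputs are integers bounded by a polynomial in $n$ and, for $r\geq5$, even if Assumption 2 holds with $\mu=O(1)$.
\end{theorem}

\noindent\textbf{Remark 2.} The proof shows that $\min_Y\err(Y)$ is NP-hard to approximate within $n^{1/4-\epsilon}$ for $r=4$, and within $n^{1/2-\epsilon}$ for $r\geq5$. The input may be required to be a metric, because adding $3\sigma$ to the off-diagonal entries makes any instance with optimum at most $\sigma$ a metric.

\medskip
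The next result uses standard tools. It shows that the exponent $1/2$ for $\Delta/\sigma$ and for $\kappa$ is sharp.

\begin{proposition}\label{prop}
For fixed $r$ and $\mu$, there are $\alpha_0,C>0$ and a polynomial-time algorithm that, under Assumptions 1 and 2 with $\alpha\leq\alpha_0$, returns $Y$ in $\R^r$ with
$$
\max_{i,j}\big||y_i-y_j|-|x_i-x_j|\big|\leq C\sigma\min\{\Delta/\sigma,\ \kappa\}^{1/2}.
$$
\end{proposition}

\noindent\textbf{Remark 3.} The restriction $\alpha=0$ is needed to recover the distances as accurately as in Theorem \ref{thm:alg}. Take many copies of $(\pm1,\pm h)$, one point at $(0,h)$, and one at either $(0,h)$ or $(0,-h)$. Noise of size $h^2$ and a single outlier make the two cases indistinguishable, although one distance differs by $2h$.

\section{Proofs}

Section \ref{sec:lemmas} states two facts about Gram matrices. Theorem \ref{thm:alg} is proved in Sections \ref{sec:init}--\ref{sec:glue}, one phase at a time. Theorem \ref{thm:hard} and Proposition \ref{prop} are proved in Sections \ref{sec:hard} and \ref{sec:prop}.

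\subsection{Useful Lemmas}\label{sec:lemmas}

In both lemmas $q$ is fixed. Their proofs are given in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:factor}
Suppose that a given symmetric matrix is entrywise within $\eta$ of the Gram matrix of unknown vectors $g_1,\dots,g_n\in\R^q$. One can compute in polynomial time vectors $g'_a\in\R^q$ with $\ip{g'_a}{g'_b}=\ip{g_a}{g_b}+O(\eta)$ for all $a,b$.
\end{lemma}

\begin{lemma}\label{lem:align}
If $g_a,g'_a\in\R^q$ satisfy $|\ip{g'_a}{g'_b}-\ip{g_a}{g_b}|\leq\eta$ for all $a,b$, then some $Q\in\mathcal{O}(q)$ satisfies $\ip{g_a}{Qg'_b}=\ip{g_a}{g_b}+O(\eta)$ for all $a,b$.
\end{lemma}

\subsection{Proof for the Initialization Phase}\label{sec:init}

\noindent\textbf{The first coordinate.} Let $\delta_{ab}$ be the largest measurement. If $\delta_{ab}\leq10\sigma$, place all points at the origin. Otherwise, set
$$
u_i=\frac{\delta_{ai}^2+\delta_{ab}^2-\delta_{bi}^2}{2\delta_{ab}}.
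$$
With exact distances, this is the coordinate of $x_i$ along the line from $x_a$ to $x_b$. The expression has bounded derivatives in the relevant range, so $u_i$ has error $O(\sigma)$. Let $f_i\in\R^{r-1}$ consist of the remaining true coordinates. Then the points $(u_i,f_i)$ fit the data within $O(\sigma)$. We rescale so that their distances $d_{ij}$ satisfy $|d_{ij}-\delta_{ij}|\leq1$.

Set $\rho(i,j)=\delta_{ij}+3$ for $i\neq j$. This is a known metric, and $d_{ij}\leq\rho(i,j)\leq d_{ij}+4$. Moreover,
\begin{equation}\label{eq:data}
\big|\delta_{ij}^2-(u_i-u_j)^2-|f_i-f_j|^2\big|\leq2\rho(i,j).
\end{equation}

\noindent\textbf{The nodes.} Let $T_k=T_0B^k$, where the constants $B\geq2$ and $T_0\geq1$ are chosen below. Let $K\geq1$ be the first index with $T_K\geq\max\rho$, so that $K=O(\log(\Delta/\sigma))$. Each node $v$ has a level $k$, a scale $T_v=T_k$, a center $c_v\in\{1,\dots,n\}$, and a weight function $\varphi_v$. Level $K$ has one node, with any center and with weight $1$.

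For $k<K$ and each integer $m$, choose a maximal subset of the slab $\{i:|u_i-mT_k|<T_k\}$ that is $10T_k$-separated in $\rho$. Create a node of this slab for each chosen point, and set
$$
\chi_v(i)=\Big(2-\frac{\rho(i,c_v)}{10T_k}\Big)_+,\qquad
\varphi_v(i)=\Big(1-\Big|\frac{u_i}{T_k}-m\Big|\Big)_+\cdot\frac{\chi_v(i)}{\max\{1,\sum_{v'}\chi_{v'}(i)\}},
$$
where $v'$ runs over the nodes of the same slab. The set $V_k$ of nodes of level $k$ has at most $2n$ elements. We say that $v$ \emph{covers} $i$ if $\varphi_v(i)>0$, which implies $\rho(i,c_v)\leq20T_v$.

By maximality, $\sum_{v'}\chi_{v'}\geq1$ on the slab. By packing in $\R^3$, this sum has $O(1)$ nonzero terms at any point. Hence, for an absolute constant $C_1$,
\begin{equation}\label{eq:pu}
\sum_{v\in V_k}\varphi_v(i)=1,\qquad \sum_{v\in V_k}|\varphi_v(i)-\varphi_v(j)|\leq C_1\frac{\rho(i,j)}{T_k}.
\end{equation}
Fix $B\geq800\pi C_1$. Until $T_0$ is chosen in Section \ref{sec:sync}, implied constants do not depend on it.

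Two nodes whose levels differ by at most one are \emph{adjacent} if $\rho(c_v,c_{v'})\leq100(T_v+T_{v'})$. They are \emph{close} if this holds with $25$ in place of $100$.

\medskip
\noindent\textbf{The charts.} Below, $\xi$ and $\zeta$ denote vectors in $\R^n$ whose entries sum to zero. For a configuration $z$ in $\R^{r-1}$, write $z[\xi]=\sum_a\xi_az_a$. Define
$$
\|\xi\|_v=\sqrt{T_v}\sum_a|\xi_a|\Big(1+\frac{\rho(a,c_v)}{T_v}\Big).
$$
We call $z$ and $z'$ \emph{$M$-compatible} at $v$ if, for all $\xi,\zeta$, each of
$$
\ip{z[\xi]}{z[\zeta]},\qquad\ip{z[\xi]}{z'[\zeta]},\qquad\ip{z'[\xi]}{z'[\zeta]}
$$
is within $M\|\xi\|_v\|\zeta\|_v$ of $\ip{f[\xi]}{f[\zeta]}$. We write $z\sim z'$ if $M=O(1)$. The norms of adjacent nodes agree up to a constant factor, so either may be used. Compatibility implies
\begin{equation}\label{eq:compat}
|(z-z')[\xi]|\leq2\sqrt M\|\xi\|_v,\qquad |\ip{(z-z')[\xi]}{z[\zeta]}|\leq2M\|\xi\|_v\|\zeta\|_v.
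\end{equation}
It is also transitive, with $7M$ in place of $M$, by the identity
$$
\ip{z[\xi]}{z''[\zeta]}=\ip{z[\xi]}{z'[\zeta]}+\ip{z'[\xi]}{(z''-z')[\zeta]}+\ip{(z-z')[\xi]}{(z''-z')[\zeta]}.
$$

For a node $v$, consider the vectors $\xi^a=(e_a-e_{c_v})/(\sqrt{T_v}(1+\rho(a,c_v)/T_v))$. Every $\xi$ is a combination of these, with coefficients of total absolute value at most $\|\xi\|_v$. By \eqref{eq:data} and polarization, the data determine $\ip{f_a-f_{c_v}}{f_b-f_{c_v}}$ within $2\rho(a,c_v)+2\rho(b,c_v)$. They therefore determine $\ip{f[\xi^a]}{f[\xi^b]}$ within $2$. We use Lemma \ref{lem:factor} to choose the values $z^v[\xi^a]$ for $a\neq c_v$. This defines the \emph{chart} $z^v$ up to an irrelevant translation. By Lemma \ref{lem:align},
\begin{equation}\label{eq:true}
Q_vz^v\sim f\ \text{ at } v,\quad\text{for some unknown } Q_v\in\mathcal{O}(r-1).
\end{equation}

\subsection{Proof for the Synchronization Phase}\label{sec:sync}

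\noindent\textbf{Reflections.} By \eqref{eq:true} and transitivity, there is a constant $M_0$ such that $Q_vz^v$ and $Q_{v'}z^{v'}$ are $M_0$-compatible whenever $v,v'$ are adjacent. For each adjacent pair, find which determinants occur among the $Q\in\mathcal{O}(r-1)$ that make $z^v$ and $Qz^{v'}$ $M_0$-compatible. The extreme points of the unit ball of $\|\cdot\|_v$ are multiples of vectors $e_a-e_b$. Thus this step only requires solving $O(n^4)$ linear inequalities on a circle.

Now find signs, one per node, whose product on each adjacent pair is an allowed determinant. This is a linear system over $\mathbb{Z}/2\mathbb{Z}$, and it has the solution $(\det Q_v)_v$. Reflect the charts with sign $-1$. If $r=2$, adjacent charts now satisfy $z^v\sim z^{v'}$, and the phase is complete.

For the rest of this subsection, let $r=3$. For adjacent nodes we have computed angles $\psi_{vv'}=-\psi_{v'v}\in[-\pi,\pi]$, with $\psi_{vv}=0$, such that
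$$
z^v\sim e^{\ii\psi_{vv'}}z^{v'}.
$$
Rotating each chart $z^v$ by $\theta_v$ replaces $\psi_{vv'}$ with $\psi_{vv'}+\theta_v-\theta_{v'}$. We always reduce these angles to $[-\pi,\pi]$, keeping antisymmetry.

\medskip
\noindent\textbf{The tolerance of a node.} Define $w_v\in(0,1]$ by
$$
w_v^{-1}=\max\big\{1,\ \sup|f[\xi]|,\ \sup|f[\xi]\wedge f[\zeta]|\big\},
$$
with suprema over $\|\xi\|_v,\|\zeta\|_v\leq1$. Adjacent nodes have comparable tolerances.

\begin{lemma}\label{lem:tol}
The tolerances have the following properties.
\begin{enumerate}
\item If $|\theta|\leq\pi$ and $z^v\sim e^{\ii\theta}z^v$, then $\theta=O(w_v)$. Conversely, if $|\theta|\leq Mw_v$ with $M\geq1$, then $z^v$ and $e^{\ii\theta}z^v$ are $O(M^2)$-compatible.
\item If a node $p$ covers $c_v$ and $T_p\geq T_v$, then $w_p/T_p=O(w_v/T_v)$.
\item If three distinct nodes of one level cover the same point, their tolerances are $O(T_0^{-1/2})$.
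\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=z^v$. A squared wedge product is a Gram determinant, so replacing $f$ with $z$ changes $w_v$ by at most a constant factor. Now use
$$
\ip{z[\xi]}{e^{\ii\theta}z[\zeta]}-\ip{z[\xi]}{z[\zeta]}=(\cos\theta-1)\ip{z[\xi]}{z[\zeta]}-\sin\theta\,(z[\xi]\wedge z[\zeta]).
$$
This gives the converse in the first claim. For the direct part, taking $\xi=\zeta$ gives $|\theta|\sup|z[\xi]|=O(1)$, and the antisymmetric part gives $|\sin\theta|\sup|z[\xi]\wedge z[\zeta]|=O(1)$. These suffice if $|\theta|\leq\pi/2$. Otherwise the first bound already gives $w_v^{-1}=O(1)$.

The second claim follows from $\|\xi\|_p=O(\sqrt{T_p/T_v})\|\xi\|_v$.

For the third, a point lies in at most two slabs of a level, so two of the three nodes belong to the same slab. If $T$ is their scale, their centers $c,c'$ satisfy $d_{cc'}\geq6T$ and $|u_c-u_{c'}|\leq2T$. Hence $|f_c-f_{c'}|\geq4T$, while $e_c-e_{c'}$ has norm $O(\sqrt T)$ at all three nodes.
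\end{proof}

The third claim relies on the known coordinate being one-dimensional. Its analogue fails for the instances of Section \ref{sec:hard}. By the first claim and transitivity, mutually adjacent nodes satisfy
\begin{equation}\label{eq:tri}
\psi_{vv'}+\psi_{v'v''}+\psi_{v''v}\equiv O(w_v)\pmod{2\pi}.
\end{equation}
This relation is unchanged when charts are rotated.

\medskip
\noindent\textbf{Removing the multiples of $2\pi$.} We rotate the charts from level $K$ down to level $0$ so that
\begin{equation}\label{eq:coarse}
|\psi_{vv'}|\leq\tfrac14+C_2w_v\quad\text{for adjacent nodes of the same level.}
\end{equation}
There is nothing to do at level $K$. Suppose that level $k+1$ is done. Call the nodes of $V_{k+1}$ that cover $c_v$ the \emph{parents} of $v\in V_k$. For a parent $p$, set
$$
\Psi(v,p)=\psi_{vp}+\sum_{q\in V_{k+1}}\varphi_q(c_v)\psi_{pq}.
$$
Any parents $p,p',q$ satisfy $\psi_{p'p}+\psi_{pq}=\psi_{p'q}+O(w_v)$ as real numbers. This is exact if two of them coincide. Otherwise their tolerances are $O(T_0^{-1/2})$. For large $T_0$, \eqref{eq:coarse} then forces the multiple of $2\pi$ in \eqref{eq:tri} to be zero. Applying \eqref{eq:tri} to $v,p,p'$ as well, we get $\Psi(v,p)\equiv\Psi(v,p')+O(w_v)$.

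Rotate $z^v$ so that $\Psi(v,p)\equiv0$ for one parent. Then $\Psi(v,p)\equiv O(w_v)$ for every parent. If $v,v'\in V_k$ are adjacent, their parent weights differ by at most $200C_1/B\leq1/(4\pi)$ in the $l_1$ norm. So they have a common parent $p$, and
$$
\psi_{vv'}\equiv\psi_{vp}-\psi_{v'p}+O(w_v)\equiv\sum_q\big(\varphi_q(c_{v'})-\varphi_q(c_v)\big)\psi_{pq}+O(w_v).
$$
This proves \eqref{eq:coarse} at level $k$. The last implied constant comes only from \eqref{eq:tri} and the comparability of tolerances. We may therefore fix $C_2$ first, and then $T_0$.

If $v\in V_k$ is adjacent to $p'\in V_{k+1}$, then any parent $p$ of $v$ is adjacent to $p'$. From $\Psi(v,p)\equiv O(w_v)$ we get $|\psi_{vp}|\leq\frac14+O(w_v)$, and then \eqref{eq:tri} gives $|\psi_{vp'}|\leq\frac12+O(w_v)$. Consequently, all mutually adjacent nodes satisfy
\begin{equation}\label{eq:real}
|\psi_{vv'}+\psi_{v'v''}+\psi_{v''v}|=O(w_v).
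\end{equation}
Indeed, if $w_v$ is below a small constant, the left side is less than $\pi$, and \eqref{eq:tri} applies. Otherwise it is at most $3\pi=O(w_v)$.

\medskip
\noindent\textbf{The final rotation.} Extend $\psi$ bilinearly to probability vectors on nodes, and let $\Phi_l(i)=(\varphi_v(i))_{v\in V_l}$. Rotate the chart of $v\in V_k$ by
\begin{equation}\label{eq:theta}
\theta_v=-\psi(v,\Phi_k(c_v))-\sum_{l=k}^{K-1}\psi(\Phi_l(c_v),\Phi_{l+1}(c_v)).
\end{equation}
Let $v,v'$ be close, and let $k$ be the larger of their levels. Then $\psi_{vv'}+\theta_v-\theta_{v'}$ is the sum of $\psi$ around the loop that goes from $v$ to $v'$, up to level $K$, and down to $v$. Split it into one loop of bounded length at the bottom and, for $k\leq l<K$, the quadrilaterals with corners
$$
P=\Phi_l(c_v),\quad P'=\Phi_l(c_{v'}),\quad Q'=\Phi_{l+1}(c_{v'}),\quad Q=\Phi_{l+1}(c_v).
$$
The nodes involved in any one piece are mutually adjacent. Choose one of them, $o$, that covers $c_v$. By \eqref{eq:real}, on these nodes $\psi_{pq}=\psi_{oq}-\psi_{op}+\beta_{pq}$, where $\beta$ is antisymmetric with entries $O(w_o)$. Only $\beta$ contributes to a closed loop. Thus the bottom piece contributes $O(w_v)$, and a quadrilateral contributes
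$$
\beta(P,P'-P)+\big(\beta(P',Q')-\beta(P,Q)\big)+\beta(Q'-Q,Q)=O(w_oT_k/T_l)=O(w_v),
$$
by \eqref{eq:pu} and Lemma \ref{lem:tol}. The new angle between $v$ and $v'$ is therefore $O(Kw_v)$. By Lemma \ref{lem:tol} again, \emph{the charts of close nodes are now $O(K^2)$-compatible.}

\subsection{Proof for the Gluing Phase}\label{sec:glue}

Suppose that the charts of close nodes are $M$-compatible, with $M\geq1$. Define
\begin{equation}\label{eq:glue}
Z_k^i=\sum_{v\in V_k}\varphi_v(i)z^v,\qquad p_k^i=\sum_{v\in V_k}\varphi_v(i)e_{c_v},\qquad
\widehat f_i=\sum_{k=0}^KZ_k^i[p_{k-1}^i-p_k^i],
\end{equation}
where $p_{-1}^i=e_i$. Let $y_i=(u_i,\widehat f_i)$.

Fix $i\neq j$, and let $\xi=e_i-e_j$. Let $l$ be the first level with $T_l\geq\rho(i,j)$, and put $t=T_l=O(d_{ij}+1)$. Set
$$
a_k=\sqrt{T_k}\min\{1,t/T_k\},\qquad b_k=\sqrt{T_k}\max\{1,t/T_k\}.
$$
Then $a_kb_k=t$ and $a_l=\sqrt t$, and $a_k$ decays geometrically on both sides of $l$. Since $p_K^i=p_K^j$ and $Z_K^i=Z_K^j$, summation by parts gives
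$$
\widehat f_i-\widehat f_j=A+\sum_{k=0}^{K-1}E_k,\qquad A=Z_l^i[\xi],
$$
where
$$
E_k=\begin{cases}
(Z_k^i-Z_{k+1}^i)[e_i-p_k^i]-(Z_k^j-Z_{k+1}^j)[e_j-p_k^j],&k<l,\\
(Z_{k+1}^i-Z_k^i)[p_k^i-p_k^j]+(Z_k^i-Z_k^j)[e_j-p_k^j],&k=l,\\
(Z_{k+1}^i-Z_k^i)[p_k^i-p_k^j]+(Z_k^i-Z_k^j)[p_{k-1}^j-p_k^j],&k>l.
\end{cases}
$$
By compatibility at level $l$, we have $|A|^2=|f_i-f_j|^2+O(Mt)$.

\medskip
\noindent\textbf{Bounding $E_k$.} By \eqref{eq:pu}, $E_k$ is a sum of terms $(z^v-z^{v'})[\zeta]$ whose norms $\|\zeta\|_v$ add up to $O(a_k)$. Here $v,v'$ are close nodes of level $k$ or $k+1$, each covering $i$ or $j$. By \eqref{eq:compat}, $|E_k|=O(\sqrt Ma_k)$, and hence $|\sum_kE_k|^2=O(Mt)$.

\medskip
\noindent\textbf{Bounding $\ip{E_k}{A}$.} Each such $v$ satisfies $\|\xi\|_v=O(b_k)$. Join it to level $l$ by a chain of nodes of consecutive levels that cover the same point. At level $l$, all nodes covering $i$ or $j$ are close. Summing the first bound of \eqref{eq:compat} along the chain gives a geometric series, so $|z^v[\xi]-A|=O(\sqrt Mb_k)$. Writing $A=z^v[\xi]+(A-z^v[\xi])$ in each term and using both bounds of \eqref{eq:compat}, we obtain
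$$
\ip{E_k}{A}=O(Ma_kb_k)=O(Mt).
$$

Together, these bounds give $\big||y_i-y_j|^2-d_{ij}^2\big|=O(MK(d_{ij}+1))$. Treating $d_{ij}\geq1$ and $d_{ij}<1$ separately, we get $\err(Y)=O(MK)$. For $r=3$ we have $M=O(K^2)$, which proves the claimed bound.

\medskip
\noindent\textbf{The plane.} Let $r=2$. By \eqref{eq:true}, there are unknown signs $s_v$ with $z^v\sim s_vf$. The ideal charts $s_vf$ are $O(1)$-compatible on close nodes, so the analysis above applies to them. Let $\widehat f$ be the result of gluing them, and put $H=|f_i-f_j|$. Note that $|A|\leq H$.

Now $E_k=0$ unless one of its terms has $s_v\neq s_{v'}$. In that case $f\sim-f$ at $v$, so $H=O(b_k)$ and $Ha_k=O(t)$. The sum of any subfamily of the $a_k$ is at most a constant times its largest member. Therefore $|A|\sum_k|E_k|=O(t)$, and the points $(u_i,\widehat f_i)$ fit the data within a constant.

Let $C_3$ be a sufficiently large constant. Consider the constraints $\err(Y)\leq C_3$, with the first coordinates fixed at $u_i$. They bound the absolute difference of two second coordinates from above, and also from below if $\delta_{ij}-|u_i-u_j|>C_3$. For a pair of the latter kind, $d_{ij}\geq C_3-1$ and $H^2\geq(C_3-1)d_{ij}$, so $H/\sqrt t$ is large. If $v\in V_l$ covers $i$, then
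$$
\widehat f_i-\widehat f_j=z^v[\xi]+O(\sqrt t),\qquad |z^v[\xi]|=H+O(\sqrt t).
$$
Thus $\widehat f_i-\widehat f_j$ has the sign of the known number $z^v[\xi]$. Prescribing these signs turns the constraints into a linear program, for which $\widehat f$ is feasible. Any solution has error at most $C_3$.

There are $O(nK)$ nodes, and every step takes polynomial time. The numerical tests can be made with a factor-two margin, so finite precision only changes the constants. This proves Theorem \ref{thm:alg}.\qed

\subsection{Proof for Theorem \ref{thm:hard}}\label{sec:hard}

We reduce from 2-in-4-SAT. The variables are $s_u\in\{\pm1\}$, a literal is $\pm s_u$, and each clause requires four literals to sum to zero. This problem is NP-complete even if the variable--clause incidence graph is planar \cite{KKW}. Let $m\geq2$ bound the numbers of variables and clauses, and let $1/h$ be a large integer. We build distances with optimal error $O(h^2)$ if the formula is satisfiable, and $\Omega(h)$ otherwise. A variable will be the orientation of a planar frame, and a clause will say that four winding numbers sum to zero.

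\medskip
\noindent\textbf{Sites and arrows.} Write $\R^r=\R^{r-2}\times\C$. An instance consists of \emph{sites} in $\R^{r-2}$ and \emph{arrows}. An arrow $a$ has a site $p_a$ and a length $\ell_a>0$. There is one point for each arrow and one for each site, a site being treated as an arrow of length zero. Given symmetric numbers $g_{ab}\in[-1,1]$ with $g_{aa}=1$, define
$$
\delta_{ab}^2=|p_a-p_b|^2+\ell_a^2+\ell_b^2-2\ell_a\ell_bg_{ab}.
$$
Suppose that unit vectors $\nu_a\in\C$ satisfy
\begin{equation}\label{eq:yes}
\ell_a\ell_b\,|\ip{\nu_a}{\nu_b}-g_{ab}|=O(h^2)\,|p_a-p_b|\quad\text{for all arrows } a,b.
\end{equation}
Then the points $(p_a,\ell_a\nu_a)$ have error $O(h^2)$, because their distances are at least $|p_a-p_b|$. In the other direction, we have the following.

\begin{lemma}\label{lem:decode}
Suppose that $0,Re_1,\dots,Re_{r-2}$ are sites, and that all $|p_a|,\ell_a\leq R$. If a configuration in $\R^r$ has error at most $\tau$, where $\tau/R$ is sufficiently small, then there are $\widehat\nu_a\in\C$ such that, for all arrows $a,b$,
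$$
|\ip{\widehat\nu_a}{\widehat\nu_b}-g_{ab}|=O\Big(\frac{\tau(|p_a-p_b|+\ell_a+\ell_b+\tau)}{\ell_a\ell_b}\Big).
$$
\end{lemma}

\begin{proof}
Move the image of the site $0$ to the origin. The images of the $Re_k$ have Gram matrix $R^2I+O(\tau R)$. By the polar decomposition, after an orthogonal map they equal $Re_k+O(\tau)$. By polarization, the inner product of the $k$-th of them with any $y_a$ is $R(p_a)_k+O(\tau R)$. As $|y_a|=O(R)$, it follows that $y_a=(p_a+O(\tau),t_a)$ for some $t_a\in\C$. Hence
$$
|t_a-t_b|^2=\ell_a^2+\ell_b^2-2\ell_a\ell_bg_{ab}+O(\tau(\delta_{ab}+\tau)).
$$
Set $\widehat\nu_a=(t_a-t_{p_a})/\ell_a$, and apply polarization to the four points $a,b,p_a,p_b$.
\end{proof}

\noindent\textbf{The construction.} Each clause gets a \emph{surface} containing a flat copy of the square $[-10,10]^2\subset\C$. The points $-6,-2,2,6$ of this square are the \emph{cores} of its four literals. Each variable gets a \emph{wire}, which is a connected union of integer grid segments containing the cores of its literals. Distinct wires are at distance at least $2$.
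\begin{itemize}
\item For $r\geq5$, we work in $\R^3\subseteq\R^{r-2}$. The surface of clause $j$ is the boundary of the box $[30j-10,30j+10]\times[-10,10]\times[-2,0]$, with the cores on the top face. The wire of variable $u\in\{1,\dots,m\}$ consists of the segment $[0,30m+10]\times\{2\}\times\{2u\}$ and, for each of its cores $(x,0,0)$, the path from that core through $(x,0,2u)$ to $(x,2,2u)$.
\item For $r=4$, replace each variable of the planar incidence graph with a tree of maximum degree three, preserving planarity. A planar graph of maximum degree four has a polynomial-size grid drawing without crossings, computable in polynomial time \cite{Valiant}. Magnify such a drawing by $100/h$. Within distance $50$ of each clause vertex, reroute the four incoming paths to the cores, numbering the literals in their cyclic order. The surface is the whole square of half-side $10/h$ centered at the clause vertex.
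\end{itemize}

The sites are the points of $h\mathbb{Z}^{r-2}$ on the surfaces and wires. Each carries a \emph{first} arrow, and each site on a wire also carries a \emph{second} arrow. All lengths are $h$, with one exception. For $r=4$, a first arrow at a site $p$ on the surface with center $o$ has length $h\max\{1,\|p-o\|_\infty/10\}$.

Consider the sites within distance $1$ of the core $c$ of a literal $\gamma s_u$, where $\gamma=\pm1$. Give the first arrow at such a site $p$ the reference direction $\omega=e^{\ii\gamma\arg(p-c)}$ if $p\neq c$ is on the surface, and $\omega=1$ otherwise. A second arrow at $p$ gets $\ii\omega$. If the sites of $a$ and $b$ are within distance $1$ of a common core, set $g_{ab}=\ip{\omega_a}{\omega_b}$. Otherwise, set $g_{ab}=1$ for two first or two second arrows, and $g_{ab}=0$ for a first and a second arrow.

Finally, add the sites $0,\pm Re_1,\dots,\pm Re_{r-2}$, where $R$ is twice the largest norm of a previous site, rounded up.

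\medskip
\noindent\textbf{Satisfiable formulas.} For each of the six patterns of signs $\epsilon_c$ on the four cores with zero sum, consider the unit field $\prod_ce^{\ii\epsilon_c\arg(z-c)}$. Near one core, the other three factors have a smooth argument. For $|z|>6$, the whole product has a smooth argument, since its winding number is zero. Multiplying by a smooth phase, we can therefore fix a unit field that is smooth away from the cores, equals $e^{\ii\epsilon_c\arg(z-c)}$ for $0<|z-c|\leq1$, and equals $1$ for $|z|\geq8$.

Given a satisfying assignment, use on the central square of each clause the field for the values of its literals. Use the value $1$ at the cores and at all other sites. This defines $\nu_a$ for the first arrows. A second arrow on wire $u$ gets $\ii s_u$ times the direction of the first arrow at its site.

We check \eqref{eq:yes}, first for $\ell_a,\ell_b\leq2h$. It is immediate if $|p_a-p_b|\geq1/4$. Within distance $1$ of a core on wire $u$, all directions equal their references if $s_u=1$, and all equal the conjugate references if $s_u=-1$. So $g_{ab}$ is exact there. In the remaining case, both sites are at distance more than $3/4$ from every core, where the field is Lipschitz. Moreover, if both arrows are second arrows, they lie on the same wire. Hence $\ip{\nu_a}{\nu_b}-g_{ab}=O(|p_a-p_b|)$.

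Now let $\ell_a>2h$, so that $r=4$ and $\nu_a=1$. Then $g_{ab}$ is exact unless $p_b$ is within distance $8$ of the center of a surface. In that case $\ell_b=h$ and $|p_a-p_b|\geq10\ell_a/h-8\geq6\ell_a/h$, and \eqref{eq:yes} holds again. Thus Assumption 1 holds with $\alpha=0$ and $\sigma=Ch^2$ for a constant $C$.

\medskip
\noindent\textbf{Decoding an assignment.} Suppose that some configuration in $\R^r$ has error at most $c_0h$, for a small constant $c_0$. Since all lengths are at least $h$, Lemma \ref{lem:decode} gives
\begin{equation}\label{eq:local}
\ip{\widehat\nu_a}{\widehat\nu_b}=g_{ab}+O(c_0)\quad\text{whenever } |p_a-p_b|\leq2h.
\end{equation}
The two vectors at a wire site therefore form a nearly orthonormal frame. For consecutive sites on a wire, the $2\times2$ matrix of the $g_{ab}$ between them is a rotation matrix. The product of the determinants of the two frames is thus $1+O(c_0)$. So the orientation is constant along wire $u$. Call it $s_u$.

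The sites divide each surface into square cells of side $h$. Delete each core, with its four incident edges and cells. This leaves a hole bounded by eight edges. On every remaining edge, the two first arrows have $g_{ab}\geq\cos(\pi/4)$. By \eqref{eq:local}, the signed angle between their vectors lies in $(-\pi/2,\pi/2)$. The four angles around a remaining cell add up to a multiple of $2\pi$, which must be zero.

For $r\geq5$ the surface is closed. Summing over its cells shows that the winding numbers around the four holes add up to zero. For $r=4$, they add up to the winding number around the outer boundary. The first arrows there have length $1$, mutual distances $O(1/h)$, and $g_{ab}=1$. By Lemma \ref{lem:decode}, their vectors have positive pairwise inner products, so this winding number is also zero.

Let $(\widehat\nu^1,\widehat\nu^2)$ be the frame at the core $c$ of a literal $\gamma s_u$. By \eqref{eq:local}, the first vector at a site $p$ on the boundary of its hole is
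$$
\cos(\arg(p-c))\,\widehat\nu^1+\gamma\sin(\arg(p-c))\,\widehat\nu^2+O(c_0).
$$
The winding number around the hole is therefore $\gamma s_u$, the value of the literal. Hence every clause is satisfied.

\medskip
\noindent\textbf{Incoherence.} For $r\geq5$, add four arrows of length $h$ at $Re_1$, with directions $\pm1,\pm\ii$. Let $g$ be exact among them, and zero between them and all other arrows. Then \eqref{eq:yes} still holds. Repeat these four points, and the sites $\pm Re_k$, until each makes up a constant fraction of all points. Additional points do not affect the decoding.

In the satisfiable case, a linear functional $(a,b)\in\R^{r-2}\times\C$ has absolute value at most $R|a|+h|b|$ at every point. Its variance over the points is $\Omega(R^2|a|^2+h^2|b|^2)$. Hence $\mu=O(1)$ and $\kappa=O(R^2/h^2)$.

\medskip
\noindent\textbf{The parameters.} Up to factors polynomial in $m$, the quantities $n$, $\Delta/\sigma$ and $\kappa$ are at most $h^{-2}$ for $r\geq5$. For $r=4$, the corresponding bounds on $n$ and $\Delta/\sigma$ are $h^{-4}$ and $h^{-3}$. In both cases $\Gamma\leq m^{O(1)}/h$. Round the $\delta_{ab}$ and $\sigma$ to multiples of $h^2$, increasing $C$ accordingly, so that after scaling they are polynomially bounded integers. If $1/h$ is a sufficiently large fixed power of $m$, then
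$$
\Gamma^{1-\epsilon}\sigma\leq m^{O(1)}h^{1+\epsilon}\leq c_0h/4.
$$
Run the assumed algorithm for its polynomial time bound, and accept if it returns a configuration with error at most $c_0h/2$. This decides satisfiability.\qed

\subsection{Proof for Proposition \ref{prop}}\label{sec:prop}

\noindent\textbf{Removing the outliers.} Let $D_{ij}=\delta_{ij}^2$ and $D^\star_{ij}=|x_i-x_j|^2$. Outside the outliers, they differ by at most $\eta=3\sigma\Delta$. The vectors $z_i=(1,\sqrt nU^Te_i)$ have second moment matrix $I_{r+1}$, and $|z_i|^2\leq1+\mu r$. By Chebyshev's inequality, there is a constant $s$ such that $90\%$ of the $s$-tuples $J$ of indices satisfy $\sum_{l\in J}z_lz_l^T\succeq\frac s2I$. For such a tuple, the least-norm solution of $z_i=\sum_{l\in J}a_lz_l$ writes $x_i$ as an affine combination with $\sum_l|a_l|\leq b:=\sqrt{2(1+\mu r)}$.

Fix $i,j$. For each tuple $J$, solve the linear program
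$$
\min_{a,c}\ \max_{k\in J}\Big|D_{ik}-c-\sum_{l\in J}a_lD_{lk}\Big|\quad\text{subject to}\quad\sum_la_l=1,\quad\sum_l|a_l|\leq b,
$$
and estimate $D^\star_{ij}$ by $c+\sum_la_lD_{lj}$. Take $\alpha_0=1/(10s^2)$. Then more than half of the tuples have the property above and have no outlier within $J$ or between $J$ and $\{i,j\}$.

For these tuples, the true affine weights show that the optimal value is at most $(1+b)\eta$. The expression $D^\star_{ik}-c-\sum_la_lD^\star_{lk}$ is affine in $x_k$. It is bounded by $2(1+b)\eta$ on $J$, and hence by $2b(1+b)\eta$ at $k=j$. So the median estimate over all tuples has error $O(\eta)$. Double centering and Lemma \ref{lem:factor} now give $Y\in\R^{n\times r}$ with
$$
YY^T=L^\star+E,\qquad\varepsilon:=\|E\|_\infty=O(\sigma\Delta).
$$
Every distance therefore has error at most $2\sqrt\varepsilon=O(\sqrt{\sigma\Delta})$.

\medskip
\noindent\textbf{The bound in terms of $\kappa$.} Let $\theta=\sqrt{\lambda_r/n}$. Since $\Delta\leq2\sqrt{\mu r\kappa}\,\theta$, it suffices to bound the error by $O(\varepsilon/\theta)$. The previous bound does so if $\varepsilon>\theta^2/2$. Otherwise, let $W=U\Lambda^{-1/2}$, $F=W^TEW$ and $N=Y^TW$. Then
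$$
N^TN=I+F,\qquad\|F\|_2\leq\tfrac12,\qquad YN=U\Lambda^{1/2}+EW.
$$
Consider the row vectors $x=(e_i-e_j)^TU\Lambda^{1/2}$ and $y=(e_i-e_j)^TY$. The rows of $EW$ have norm at most $\varepsilon/\theta$, so $|y-xN^{-1}|=O(\varepsilon/\theta)$. Also,
$$
\big||xN^{-1}|^2-|x|^2\big|=|xF(I+F)^{-1}x^T|\leq2|xF|\,|x|,\qquad
|xF|=|(e_i-e_j)^TUU^TEW|\leq2\sqrt{\mu r}\,\varepsilon/\theta.
$$
Thus $\big||y|-|x|\big|=O(\varepsilon/\theta)$.\qed

\section*{Conclusion}

In dimensions two and three, noisy distances can be fitted in polynomial time almost to the noise level, without incoherence or conditioning. From dimension four on, this is NP-hard. From dimension five on, the square-root loss of perturbation theory is essentially the best that an efficient algorithm can achieve. We have not determined whether the logarithmic factors are needed in dimension three, or what the exact exponent is in dimension four. Our lower bound uses worst-case noise, and does not cover independent random noise.

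\appendix
\section{Proofs for the Useful Lemmas}\label{sec:app}

\subsection{Proof for Lemma \ref{lem:factor}}

Use semidefinite programming to find a positive semi-definite matrix that is entrywise nearest to the given one, up to an additive error $\eta$. Only a positive lower bound on $\eta$ is needed for this. We obtain vectors in $\R^n$ whose inner products are within $3\eta$ of the $\ip{g_a}{g_b}$. Run $q$ steps of Gram--Schmidt on them, always pivoting on the largest residual, and let $g'_a$ be their projections onto the span of the pivots.

Let $\varrho$ be the largest remaining residual norm. The projection changes each inner product by at most $\varrho^2$. If $\varrho>0$, take one more pivot. In the Gram--Schmidt basis, the $q+1$ pivots are the columns of a matrix $DT$. Here $D$ is diagonal with entries at least $\varrho$, and $T$ is unit triangular with entries in $[-1,1]$. So the least eigenvalue of their Gram matrix is $\Omega(\varrho^2)$. That Gram matrix is entrywise within $3\eta$ of a singular matrix, and hence $\varrho^2=O(\eta)$.\qed

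\subsection{Proof for Lemma \ref{lem:align}}

Among the vectors $(g_a,g'_a)\in\R^{2q}$, choose a basis of their span with maximum volume. By Cramer's rule, each of them is a combination of this basis with coefficients in $[-1,1]$. By bilinearity, it suffices to treat at most $2q$ vectors.

The rest is a standard Procrustes estimate, see, e.g., \cite{GJZ}. Let $A$ and $A'$ have rows $g_a$ and $Qg'_a$, where $Q$ is chosen so that $A^TA'$ is symmetric positive semi-definite. Put $S=(A+A')/2$ and $D=(A-A')/2$. Then $S^TD$ is symmetric, so
$$
\|AA^T-A'A'^T\|_F^2=4\|SD^T+DS^T\|_F^2=8\|SD^T\|_F^2+8\|S^TD\|_F^2.
$$
Thus $\|SD^T\|_F=O(\eta)$. Also, $S^TS-D^TD=A^TA'\succeq0$ gives $\|DD^T\|_F\leq\|SD^T\|_F$. It follows that
$$
\|AA^T-AA'^T\|_F=2\|(S+D)D^T\|_F=O(\eta),
$$
as claimed.\qed

\end{document}
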